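# Transfer Learning for Functional Mean Estimation with Heterogeneous Sources: Sharp Rates and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the mean of discretely observed random curves with the help of source samples that may differ in size, sampling frequency, design, smoothness and closeness to the target. The minimax risk is governed by an explicit quantity $R$, the largest over all resolutions of the smallest error achievable at that resolution. When the sources fall into boundedly many types, the risk is of exact order $R$. This removes the logarithmic gaps in the theorems of Cai, Kim and Pu, needs only second moments, and gives polynomially faster rates when the curves are regular or the sources complement one another. For arbitrarily many types, $R$ is correct within a factor $\exp(C\sqrt{\log(1/R)})$, and a factor of this form is unavoidable. The lower bounds assume a counting condition on the grids. We also show that adaptation is free under an independent target design, and we determine its exact logarithmic price under a common design.

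## 1. Introduction

The accuracy with which a mean function can be estimated from noisy, discretely sampled curves depends on how the curves are sampled. Cai and Yuan (2011) found the minimax rates for a common design, where all curves share a grid, and for an independent design, where the locations are random. In both cases the rate becomes parametric once the sampling frequency passes a threshold.

Below that threshold, related populations can help. Cai, Kim and Pu (2024), henceforth CKP, showed that source samples improve the rate when the source and target means differ by a function smoother than the means themselves. Their estimator fits the pooled sources and then corrects the fit with target residuals. Wilk and Holzmann (2026) use this construction for two-sample inference. Related transfer problems have been studied for nonparametric regression (Cai and Pu, 2024; Lin and Reimherr, 2024) and for piecewise constant signals observed at different frequencies (Wang and Yu, 2025).

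The theory of CKP requires all sources to have the same size, frequency, design and smoothness, and their discussion lists the removal of these restrictions as open. The restrictions matter. A sparsely measured cohort may be accompanied by a similar cohort measured moderately often and by a less similar one monitored almost continuously. The two sources then carry information about different resolutions of the target mean, and neither can replace the other.

### 1.1. Problem formulation

Sample $k=0$ is the target, and samples $k=1,\dots,K$ are the sources. We observe
$$Y_{kij}=X_{ki}(T_{kij})+\varepsilon_{kij},\qquad j\le m_k,\quad i\le n_k,$$
together with the design points $T_{kij}\in[0,1]$. The curves $X_{ki}=f_k+U_{ki}$ are jointly measurable and have mean $f_k$. All curves, errors and design points are independent. The errors are centered with variance at most $\sigma^2$. The goal is to estimate $f=f_0$.

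For $s>0$, let $\mathcal H(s,L)$ consist of the functions bounded by $L$ whose derivative of order $\omega=\lceil s\rceil-1$ is $(s-\omega)$-Hölder with constant $L$. The class $\mathcal H(0,L)$ imposes only the bound. For a random function $U$, these conditions are applied to the map $x\mapsto U(x)\in L^2(\mathbb P)$. For instance, Brownian motion lies in $\mathcal H(1/2,1)$. An integer $\kappa\ge4$ is fixed throughout.

**Assumption 1.** For every $k$ and $i$,
$$f_k\in\mathcal H(\alpha_k,A_k),\qquad \delta_k:=f-f_k\in\mathcal H(\beta_k,L_k),\qquad U_{ki}\in\mathcal H(\gamma_k,\tau_k).$$
Here $\alpha_k,\beta_k,\sigma\in[1/\kappa,\kappa]$, $\gamma_k,L_k\in[0,\kappa]$, $A_k,\tau_k\in(0,\kappa]$ and $L_0=0$.

**Assumption 2.** Each sample has one of two designs.

- *Common:* its curves share a fixed grid of $m_k$ points whose gaps, including those at the two ends, are at most $\kappa/m_k$.
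- *Independent:* its design points are i.i.d. with an unknown density taking values in $[1/\kappa,\kappa]$.

The independent-design samples form at most $\kappa$ known *families*, each sharing one density. The common-design samples form one further family, and their grids may differ.

Write $\mathcal P$ for the resulting model and $\mathfrak M=\inf_{\hat f}\sup_{\mathcal P}\mathbb E\|\hat f-f\|^2$ for its minimax risk in $L^2[0,1]$.

We group the samples into $G$ *types*. Samples of one type belong to one family, share $(\beta_k,L_k,\gamma_k,\tau_k)$, and, unless $\gamma_k=0$, share $m_k$. Their sizes $n_k$ and mean classes $(\alpha_k,A_k)$ are unrestricted. One may always take $G=K+1$.

The *homogeneous model* has $\alpha_k=\alpha$ for all $k$, and all radii other than $L_0$ in $[1/\kappa,\kappa]$. Its sources share their radii, their grid or density, and $(n_k,m_k,\beta_k,\gamma_k)=(n_s,m_s,\beta,\gamma)$. In this model $G=2$, and we write $n_t=n_0$, $m_t=m_0$ and $N=Kn_s$. CKP treat the homogeneous model with $\gamma=0$, sub-Gaussian tails, and the same kind of design for the target and the sources.

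### 1.2. Our contribution

For a real resolution $q\ge1$, put
$$a(q)=\min_{k}\big(A_kq^{-\alpha_k}+L_kq^{-\beta_k}\big),\qquad I_k(q)=n_k\min\Big\{\frac{m_k}{q},\frac{q^{2\gamma_k}}{\tau_k^2}\Big\},$$
except that $I_k(q)=0$ when sample $k$ has a common design and $q>m_k$. Thus $a(q)$ bounds the size of a feature of $f$ of width $1/q$, and $I_k(q)$ measures the information in sample $k$ about such a feature. With $1/0=\infty$, define
$$I(q,h)=\sum_{k:\,L_kq^{-\beta_k}\le h}I_k(q),\qquad r(q)=a(q)^2\wedge\min_{h\ge0}\Big\{h^2+\frac1{I(q,h)}\Big\},\qquad R=\sup_{q\ge1}r(q).$$
Our main result is
$$cR\ \le\ \mathfrak M\ \le\ R\exp\Big(C\min\big\{G,\sqrt{\log(e+1/R)}\big\}\Big),\tag{1}$$
where $c$ and $C$ depend only on $\kappa$. The lower bound uses a condition on the grids that holds whenever they are nested or boundedly many. This improves on CKP in four ways.

1. **Exact order.** For bounded $G$, and any $K$, we have $\mathfrak M\asymp R$. The bounds of CKP differ by squared logarithms.
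2. **Heterogeneity.** For any $G$, we have $\mathfrak M=R^{1+o(1)}$ as $R\to0$. The factor in (1) cannot be improved beyond the value of $C$.
3. **Faster rates.** Regularity of the curves reduces the term $1/N$ in the rates of CKP by a polynomial factor. Two sources can also give the square of the rate that either gives alone.
4. **Adaptation.** Under an independent target design, with bounded $G$ and radii bounded below, the order $R$ is attained without knowledge of the smoothness. In the common-design model of CKP this is impossible, and we find the exact loss.

Two earlier results are closest to the formula for $R$. Cai, Chakraborty and Vuursteen (2025) study samples with unequal $n_k$ and $m_k$ but a single mean, under privacy constraints. Their non-private rate for independent uniform designs corresponds to $L_k=0$ and $\gamma_k=\alpha_k=\alpha$. It already involves the quantities $I_k(q)$, a least favorable resolution and resolution-dependent weights. In that special case their gap is polylogarithmic, which is smaller than ours if $G$ is large. Chakraborty and Maity (2026) obtain the oracle rate for a finite-dimensional parameter with biased sources, which has the form of the inner minimum in $r(q)$.

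The additional difficulty here is that resolutions interact. A coarse design confuses fine structure with coarse structure, so errors pass from one source to the next.

### 1.3. Organization and notation

Section 2 gives the estimator and the minimax bounds. Section 3 treats adaptation, Section 4 discusses what remains open, and Section 5 contains all proofs.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\kappa$ unless stated otherwise. A *dyadic* number is one of $1,2,4,\dots$. For dyadic $q$, the $q$ *bins* are the intervals of length $1/q$ that partition $[0,1]$. We fix a dyadic $\Lambda\ge16\kappa(\kappa+1)$.

## 2. Transfer learning for functional mean estimation with heterogeneous sources

### 2.1. Methodology and upper bound

The estimator works from fine resolutions to coarse ones. Each stage smooths the residuals of the samples that are reliable at the current resolution. It thereby removes the coarser part of the bias left by earlier stages. With two stages this is the residual correction of CKP, and the iteration resembles coarse-grid correction in multigrid methods.

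Let $\psi$ be the vector of orthonormal Legendre polynomials of degrees $0,\dots,\kappa$ on $[0,1]$. For a bin $B$, let $\psi_B$ be $\psi$ composed with the increasing affine map from $B$ onto $[0,1]$, and zero outside $B$.

**Algorithm 1 (Correction stage).** The inputs are an estimate $F$, a dyadic $q\ge2$, and a nonempty deterministic set $J$ of indices $(k,i,j)$ from one family. Put $w_{ki}=\#\{j:(k,i,j)\in J\}/|J|$.

1. Form the residuals $y_{kij}=Y_{kij}-F(T_{kij})$.
2. *Independent design.* For each of the $q$ bins $B$, compute $\Gamma_B=\frac q{|J|}\sum_J\psi_B(T_{kij})\psi_B(T_{kij})^\top$. If its eigenvalues lie in $[1/(2\kappa),2\kappa]$, let $Sy$ on $B$ be the least squares polynomial of degree $\kappa$ fitted to the residuals in $J$ that fall in $B$. Otherwise let $Sy=0$ on $B$.
3. *Common design.* Here every sample occurring in $J$ must have $m_k\ge\Lambda q$. Let $M_k$ be the largest dyadic number not exceeding $m_k/(2\kappa)$, and retain one grid point in each of the $M_k$ bins. Let $S_k$ fit a least squares polynomial of degree $\kappa$ to the retained points in each of the $q$ bins. Set $Sy=\sum_{k,i}w_{ki}S_ky_{ki}$.
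4. Return $F+Sy$.

**Algorithm 2 (Relay).** The inputs are stages $(q_l,J_l)$, $l=1,\dots,\ell$, with $q_1>\dots>q_\ell\ge2$. The sets $J_l$ of independent-design stages must be disjoint. Start from $F_0=0$ and apply the stages in order. Return the final function clipped to $[-\kappa,\kappa]$.

**Theorem 2.1 (Upper bound).** *Under Assumptions 1 and 2 there is a relay $\hat f$ such that*
$$\sup_{\mathcal P}\ \sup_{x\in[0,1]}\mathbb E\big(\hat f(x)-f(x)\big)^2\le R\exp\Big(C\min\big\{G,\sqrt{\log(e+1/R)}\big\}\Big).$$

The stages are specified in Section 5.1.

### 2.2. Matching lower bound

Many different coarse grids may together form a fine one. The next assumption excludes this. It holds if the grids are nested or if at most $\kappa$ of them are distinct, and in particular it holds in the homogeneous model.

**Assumption 3.** For every $q\ge1$, the union of the common-design grids with $m_k\le q$ has at most $\kappa q$ points.

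**Theorem 2.2 (Lower bound).** *Under Assumptions 1–3, $\mathfrak M\ge cR$. The bound remains true when the curves and errors are required to be Gaussian.*

Theorems 2.1 and 2.2 give (1). The remaining factor is a feature of the problem.

**Theorem 2.3 (Sharpness of the factor).** *For each $\ell\ge1$ there are parameters with $K=\ell$, $G=\ell+1$ and $\log(1/R)\asymp\ell^2$, and two systems of common-design grids satisfying Assumptions 2 and 3, such that*
$$\mathfrak M\ge 4^{\ell}R/128\ \text{ for the first system},\qquad \mathfrak M\le C\ell^2R\ \text{ for the second}.$$

Hence both $G$ and $\sqrt{\log(1/R)}$ have the right order in (1). Moreover, no formula that ignores the positions of the grid points can be uniformly more accurate, apart from the constant in the exponent.

In the homogeneous model the rate has a closed form.

**Corollary 2.4 (The minimax risk in the homogeneous model).** *Let*
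$$R_s=(m_sN)^{-\frac{2\alpha}{2\alpha+1}}+m_s^{-2\alpha}\,\mathbf 1\{\text{the source design is common}\}.$$
*If the target design is common, then*
$$\mathfrak M\asymp\frac1{n_t}+m_t^{-2\alpha}\wedge\Big[m_t^{-2\beta}+\frac{m_t^{-2\gamma}}N+R_s\Big].$$
*If the target design is independent, then*
$$\mathfrak M\asymp\frac1{n_t}+(m_tn_t)^{-\frac{2\alpha}{2\alpha+1}}\wedge\Big[(m_tn_t)^{-\frac{2\beta}{2\beta+1}}+N^{-\frac1{2\gamma+1}}(m_tn_t)^{-\frac{2\gamma}{2\gamma+1}}+R_s\Big].$$

Note that $(m_sN)^{-2\alpha/(2\alpha+1)}\le m_s^{-2\alpha}+1/N$. So for $\gamma=0$ and matching designs, these are the two rates of CKP, now without logarithmic factors.

For $\gamma>0$ there is a further phase transition. Take common designs with $\beta>\alpha$ and $1\ll m_t\ll n_t^{1/(2\alpha)}$. Transfer improves the rate exactly when
$$m_s\gg m_t,\qquad m_sN\gg m_t^{2\alpha+1},\qquad N\gg m_t^{2(\alpha-\gamma)}.$$
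The last condition replaces the requirement $N\gg m_t^{2\alpha}$ of CKP. For Lipschitz means and Brownian curves it reads $N\gg m_t$ instead of $N\gg m_t^2$. When $\gamma>\alpha$, one sufficiently densely observed source curve is enough.

Sources can also complement one another. Take $K=2$, common designs with $(m_0,m_1,m_2)=(m,m^2,m^4)$, and $n_k=m^8$. Let $\alpha_k=1$, $\gamma_k=0$, $(\beta_1,\beta_2)=(4,2)$, and let all radii other than $L_0$ equal one. With either source alone, $\mathfrak M\asymp m^{-4}$. With both, source 1 serves the resolutions in $(m,m^2]$, source 2 serves those in $(m^2,m^4]$, and $\mathfrak M\asymp m^{-8}$.

## 3. Adaptive estimation

The procedures of this section use the bound $\kappa$ but none of the exponents or radii.

### 3.1. Common design

We work in the model of CKP. This is the homogeneous model with common designs, all $\gamma_k=0$ and fixed radii, in which $\mathbb Ee^{tZ}\le e^{\kappa^2t^2/2}$ for all real $t$ when $Z=U_{ki}(x)$ or $Z=\varepsilon_{kij}$. Call it $\mathcal P(\alpha,\beta)$. Define
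$$R_0=\frac1{n_t}+m_t^{-2\kappa},\qquad\lambda=\log\Big(e+\frac1{NR_0}\Big),$$
$$R_{\rm ad}(\alpha,\beta)=\frac1{n_t}+m_t^{-2\alpha}\wedge\Big[m_t^{-2\beta}+m_s^{-2\alpha}+\frac\lambda N\Big].$$
Here $R_0=R_{\rm ad}(\kappa,\kappa)$ is the minimax rate of the smoothest class. Replacing $\lambda$ by $1$ in $R_{\rm ad}$ gives the minimax rate of $\mathcal P(\alpha,\beta)$.

CKP decide whether to transfer by validation on the target grid. That criterion cannot detect errors between grid points. If $f$ vanishes on the grid and the target data are noiseless, the zero function minimizes it, although its loss may be of order $m_t^{-2\alpha}$. We threshold the contribution of the sources instead.

**Algorithm 3 (Adaptive transfer under a common design).**

1. Let $S_t$ be the operator $S_k$ of Algorithm 1 for the target grid, at the largest dyadic $q\le m_t/\Lambda$. Take $S_t=0$ if $m_t<2\Lambda$. Define $S_s$ likewise.
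2. Let $\bar Y_t$ and $\bar Y_s$ be the averages of the target and source observation vectors. Put $H=(\mathrm{Id}-S_t)S_s\bar Y_s$ if $m_s>m_t$, and $H=0$ otherwise.
3. Return $\hat f=S_t\bar Y_t+H\,\mathbf 1\{\|H\|^2>C_0\lambda/N\}$, where $C_0=C_0(\kappa)$ is large.

**Theorem 3.1 (Adaptive estimation under a common design).** *Let $\alpha,\beta\in[1/\kappa,\kappa]$.*

*(i) The maximal risk of Algorithm 3 over $\mathcal P(\alpha,\beta)$ is at most $CR_{\rm ad}(\alpha,\beta)$.*

*(ii) If an estimator has maximal risk at most $bR_0$ over $\mathcal P(\kappa,\kappa)$, then its maximal risk over $\mathcal P(\alpha,\beta)$ is at least $c(\kappa,b)R_{\rm ad}(\alpha,\beta)$.*

For example, let $N\asymp m_t^{3\alpha}$ with $3\alpha<2\beta$, and let $n_t$ and $m_s$ be large. The minimax rate is then $1/N$, and the adaptive rate is $(\log N)/N$.

Such penalties are familiar in pointwise estimation (Lepskii, 1990), and our proof of (ii) follows the constrained risk argument of Brown and Low (1996). The penalty arises here under integrated loss because all the variation of the curves may lie in one direction that the target grid does not see.

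### 3.2. Independent design

Now the target design is independent, while the sources may be heterogeneous and may have either design. The partition into types is known.

**Algorithm 4 (Adaptive transfer under an independent target design).**

1. Set aside $\lfloor n_0/2\rfloor$ target subjects. Put $\bar q=(2m_0n_0)^{C_0}$, where $C_0=C_0(\kappa)$ is large.
2. From the remaining data, compute every relay whose stages use distinct types, including the empty relay. A stage is specified by a type and dyadic numbers $q,z\le\bar q$. Its set $J$ contains the first $m_k\wedge z$ indices of each subject of that type, omitting common-design samples with $m_k<\Lambda q$.
3. Return the relay with the smallest sum of squared residuals on the subjects set aside.

**Theorem 3.2 (Adaptive estimation under an independent design).** *Suppose that Assumptions 1 and 2 hold, the target design is independent, $n_0\ge2$, and all radii other than $L_0$ are at least $1/\kappa$. Then the maximal risk of Algorithm 4 is at most $C(\kappa,G)R$.*

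## 4. Discussion

The restriction of Theorem 3.1 to a shared $\alpha$ cannot simply be dropped. Take one source, a common target design and $\alpha<\kappa$. Compare $(\alpha_0,\alpha_1,\beta_1)=(\alpha,\alpha,\kappa)$ with $(\kappa,\alpha,\alpha)$, with unit radii. For large $n_0,n_1,m_1$, both classes have rate $m_0^{-2\kappa}$. Let $g\in\mathcal H(\alpha,1)$ vanish on the target grid, with $\|g\|\asymp m_0^{-\alpha}$. The pairs $(f,f_1)=(g,g)$ and $(0,g)$ belong to the respective classes and generate the same data. So every estimator has risk at least of order $m_0^{-2\alpha}$ in one of the two classes.

Three questions remain open. Without Assumption 3, Theorem 2.1 still holds, but we have no matching lower bound. Theorem 2.3 uses common designs, so the factor in (1) may be reducible when all designs are independent. Finally, we have not treated singular design densities, which CKP also propose for study, or unboundedly many different densities.

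## 5. Proofs

### 5.1. Proof of Theorem 2.1

For dyadic $q\ge2$, let $\mathcal V_q$ be the space of functions that are polynomials of degree at most $\kappa$ on each of the $q$ bins. Let $\mathcal V_1=\{0\}$. For a random function $Z$, define
$$\|Z\|_*=\sup_x\big(\mathbb EZ(x)^2\big)^{1/2},\qquad [Z]_q=\inf_\pi\|Z-\pi\|_*,$$
where $\pi$ ranges over random elements of $\mathcal V_q$. These seminorms are nonincreasing in $q$, and $[Z]_1=\|Z\|_*$. Replacing $\pi$ by $\mathbb E(\pi\mid Z)$ shows that $\pi$ may be taken to be a function of $Z$.

For $Z\in\mathcal H(s,L)$, let $\pi_qZ\in\mathcal V_q$ consist of the Taylor polynomials of degree $\lceil s\rceil-1$ at the left ends of the bins. Take $\pi_qZ=0$ if $q=1$ or $s=0$. Then
$$\|Z-\pi_qZ\|_*\le Lq^{-s},\tag{2}$$
and $\pi_qZ$ is centered when $Z$ is. Writing $f=f_k+\delta_k$ gives $[f]_q\le a(q)$.

For a stage $(q,J)$ and dyadic $q'\le q$, put
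$$\Delta(q')^2=\max_kL_k^2q'^{-2\beta_k}+\sum_{k,i}w_{ki}^2\tau_k^2q'^{-2\gamma_k}+\frac q{|J|},$$
where $k$ runs over the samples occurring in $J$.

**Proposition 5.1.** *Let $e=f-F$ and $e^+=f-(F+Sy)$. For an independent-design stage, suppose that $F$ is independent of the design points indexed by $J$. Then*
$$[e^+]_{q'}\le C\Big\{[e]_q+\Delta(q')+\sqrt{q/|J|}\,\|e\|_*\Big\}.$$

*Proof for a common design.* Let $D$ be the dyadic number in $[2\kappa+2,4\kappa+4)$. Since $M_k/q>4(\kappa+1)$, each of the $q$ bins $B$ splits into $D$ equal blocks with $M_k/(qD)$ retained points each.

Selecting one point from every second block gives at least $\kappa+1$ points separated by $1/(qD)$. By Lagrange interpolation, $\sup_B\pi^2\le C\sum\pi(T)^2$ over such a selection, for every polynomial $\pi$ of degree at most $\kappa$. Averaging over $M_k/(qD)$ disjoint selections shows that $(q/M_k)\sum\psi_B(T)\psi_B(T)^\top$, summed over the retained points, has smallest eigenvalue at least $c$. Hence the weights $W_j(x)$ of $S_k$ are $O(q/M_k)$, and
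$$\sum_j|W_j(x)|\le C,\qquad\sum_jW_j(x)^2\le Cq/m_k.\tag{3}$$
In particular $\|S_kZ\|_*\le C\|Z\|_*$. Also $S_k$ fixes $\mathcal V_q\supset\mathcal V_{q'}$. Now
$$e^+=\sum_{k,i}w_{ki}\big\{(\mathrm{Id}-S_k)e+S_k\delta_k-S_kU_{ki}-S_k\varepsilon_{ki}\big\}.$$
We bound the four sums separately.

- The first has $\|\cdot\|_*\le C[e]_q$.
- Modulo $\mathcal V_{q'}$, the second equals $\sum w_{ki}S_k(\delta_k-\pi_{q'}\delta_k)$. By (2), its norm is at most $C\Delta(q')$.
- Modulo $\mathcal V_{q'}$, the third equals $\sum w_{ki}S_k(U_{ki}-\pi_{q'}U_{ki})$. Its terms are independent and centered, so its norm is at most $C\Delta(q')$.
- By (3) and $w_{ki}\le m_k/|J|$, the fourth has pointwise variance at most $Cq\sum w_{ki}^2/m_k\le Cq/|J|$.

*Proof for an independent design.* Let $E_B$ be the event that $\Gamma_B$ passes the eigenvalue test. The eigenvalues of $\mathbb E\Gamma_B$ lie in $[1/\kappa,\kappa]$, and the entries of $\Gamma_B$ have variance at most $Cq/|J|$. Chebyshev's inequality gives $\mathbb P(E_B^c)\le Cq/|J|$.

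The first coordinate of $\psi$ is $1$, so on $E_B$ the bin contains at most $2\kappa|J|/q$ points. The absolute weights of $S$ therefore sum to at most $C$. If $Z$ is independent of the design points of the stage, conditioning on these points gives $\|SZ\|_*\le C\|Z\|_*$. For $\pi\in\mathcal V_q$ we have, on $B$,
$$Z-SZ=\mathbf 1_{E_B}(Z-\pi)-S(Z-\pi)+\mathbf 1_{E_B^c}Z.$$
Taking $\pi$ to be a function of $Z$, we obtain
$$\|Z-SZ\|_*\le C[Z]_q+C\sqrt{q/|J|}\,\|Z\|_*.\tag{4}$$

Put $\bar X=\sum w_{ki}X_{ki}$, $V=f-\bar X$ and $\zeta_{kij}=(X_{ki}-\bar X)(T_{kij})+\varepsilon_{kij}$. Then
$$e^+=(\mathrm{Id}-S)e-(\mathrm{Id}-S)V+V-S\zeta.$$
By (2) and independence of the curves, $[V]_q\le[V]_{q'}\le2\Delta(q')$. Also $\|V\|_*\le2\kappa$. Together with (4), this bounds the first three terms.

For the last term, condition on the curves. The vectors $\psi_B(T_{kij})\zeta_{kij}$, $(k,i,j)\in J$, are then independent. If $\mu$ is the design distribution of the family, their means add up to
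$$|J|\int\psi_B\sum_{k,i}w_{ki}(X_{ki}-\bar X)\,d\mu=0.$$
Hence
$$\mathbb E\Big|\sum_J\psi_B(T_{kij})\zeta_{kij}\Big|^2\le\sum_J\mathbb E|\psi_B(T_{kij})\zeta_{kij}|^2\le C|J|/q,$$
and so $\|S\zeta\|_*^2\le Cq/|J|$. ∎

**Proposition 5.2.** *Consider a relay with $\ell\ge0$ stages, and set $q_{\ell+1}=1$. If $a(q_1)\le\eta$ and $\Delta_l(q_{l+1})\le\eta$ for every stage $l$, then $\|\hat f-f\|_*\le C^{\ell+1}\eta$.*

*Proof.* Clipping does not increase the error and bounds it by $2\kappa$, so we may assume $\eta\le1$. Then $q_l/|J_l|\le\eta^2$ and $\Delta_l(1)\le C$. Disjointness of the index sets gives the independence needed in Proposition 5.1.

Let $e_l$ be the error after stage $l$, and put $u_l=[e_l]_{q_{l+1}}+\eta\|e_l\|_*$. Proposition 5.1, with $q'=q_{l+1}$ and with $q'=1$, gives $u_l\le C(u_{l-1}+\eta)$. Finally, $u_0\le(1+\kappa)\eta$ and $\|e_\ell\|_*\le u_\ell$. ∎

**The first resolution.** Let $\rho=\sqrt R$, and let $q_1$ be the smallest dyadic number with $a(2\Lambda q_1)\le\rho$. Then $a(q_1)\le(2\Lambda)^\kappa\rho$. If $q_1=1$, the empty relay suffices.

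Otherwise $a(x)>\rho$ on $[1,\Lambda q_1]$. Since $r(x)\le\rho^2$ and $a(x)\le\kappa x^{-1/\kappa}$, it follows that
$$I(x,\rho)\ge\rho^{-2}\quad(1\le x\le\Lambda q_1),\qquad q_1\le(\kappa/\rho)^\kappa.\tag{5}$$

**Building a stage.** Let $q\ge2$ be dyadic and $x=\Lambda q$. Suppose that some samples from one family satisfy $\sum I_k(x)\ge1/(b\rho^2)$. Discard those with $I_k(x)=0$.

Let $z_k$ be the dyadic number in $[x^{1+2\gamma_k}/\tau_k^2,\,2x^{1+2\gamma_k}/\tau_k^2)$, which exists because $x\ge\kappa^2$. Let $J$ contain the first $m_k\wedge z_k$ indices of each subject. Then $|J|\ge x\sum I_k(x)$ and $w_{ki}\le z_k/|J|$. Therefore
$$\frac q{|J|}\le b\rho^2,\qquad\sum_{k,i}w_{ki}^2\tau_k^2q'^{-2\gamma_k}\le2b\rho^2\max_k\Big(\frac x{q'}\Big)^{2\gamma_k}.\tag{6}$$

**A relay with at most $G$ stages.** For a type $g$, let
$$\mathcal Q_g=\Big\{x\ge1:\ L_gx^{-\beta_g}\le\rho,\ \sum_{k\in g}I_k(x)\ge\frac1{G\rho^2}\Big\}.$$
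By (5), these sets cover $[1,\Lambda q_1]$. Given $q_l\ge2$, choose $g$ with $\Lambda q_l\in\mathcal Q_g$ and build stage $l$ from that type, with $b=G$. Let $q_{l+1}$ be the smallest dyadic number such that $y=2\Lambda q_{l+1}\in\mathcal Q_g$. Stop when $q_{l+1}=1$.

We have $q_{l+1}\le q_l/2$, and by minimality type $g$ is never chosen again. So $\ell\le G$ and the index sets are disjoint.

Since $y\in\mathcal Q_g$, the first term of $\Delta_l(q_{l+1})^2$ is at most $C\rho^2$. If $\gamma_g=0$, the second is at most $2G\rho^2$ by (6). If $\gamma_g>0$, all $N_g$ subjects of the type have equal weight, and the second term is
$$\frac{\tau_g^2q_{l+1}^{-2\gamma_g}}{N_g}\le\frac{C\tau_g^2y^{-2\gamma_g}}{N_g}\le\frac C{\sum_{k\in g}I_k(y)}\le CG\rho^2.$$
The third term is bounded by (6). Proposition 5.2 with $\eta^2=CG\rho^2$ now gives the bound $e^{CG}R$.

**A relay for arbitrary $G$.** We may assume that $\rho$ is below a small constant, since otherwise the zero estimator suffices. Put $u=\lceil\sqrt{\log_2q_1}\rceil$ and $q_{l+1}=1\vee2^{-u}q_l$. This gives $\ell\le u$ stages.

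At $x=\Lambda q_l$, some family contributes at least $\rho^{-2}/(\kappa+1)$ to $I(x,\rho)$. Build stage $l$ from the samples of that family with $L_kx^{-\beta_k}\le\rho$. By (5) and the smallness of $\rho$, we have $|J_l|\ge\rho^{-2}\ge\ell$.

These index sets may overlap. Process the independent-design stages in increasing order of $|J_l|$, and let each keep $\lfloor|J_l|/\ell\rfloor$ indices that no predecessor has kept. This is possible because the predecessors have kept at most $(\ell-1)|J_l|/\ell$ indices. Each set shrinks by a factor of at most $2\ell$, so (6) holds with $b=2\ell(\kappa+1)$.

Since $x/q_{l+1}\le\Lambda2^u$, we get $\Delta_l(q_{l+1})^2\le C\ell\,4^{\kappa u}\rho^2$. Proposition 5.2 gives the bound $e^{Cu}R$, and $u\le C\sqrt{\log(e+1/R)}$ by (5). ∎

### 5.2. Proof of Theorem 2.2

We use Assouad's lemma with Pinsker's inequality (Tsybakov, 2009, Chapter 2) in the following form. Let $f_\theta=\sum\theta_vh_v$, where $\theta_v\in\{0,1\}$ and the $h_v$ have disjoint supports. If changing $\theta_v$ alone changes the law of the data by a Kullback–Leibler divergence of at most $\mathrm{KL}_v$, then
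$$\inf_{\hat f}\max_\theta\mathbb E\|\hat f-f_\theta\|^2\ge\frac18\sum_v\|h_v\|^2\Big(1-\sqrt{\mathrm{KL}_v/2}\Big).$$

Fix $q\ge1$. Put $\rho=\sqrt{r(q)}$ and $\mathcal K=\{k:L_kq^{-\beta_k}\le\rho/2\}$, which contains $0$. The definition of $r(q)$ gives
$$\sum_{k\in\mathcal K}I_k(q)\le\frac4{3\rho^2},\qquad A_kq^{-\alpha_k}\ge\frac\rho2\quad(k\in\mathcal K).\tag{7}$$

Divide $[0,1]$ into $Q=\lceil2\kappa q\rceil$ equal cells. Call a cell *free* if its interior meets no common-design grid with $m_k\le q$. By Assumption 3, at least $Q/2\ge q$ cells are free.

Fix a nonzero smooth $\phi$ supported in $(0,1)$ with $0\le\phi\le1$. For each free cell $v$, put $\phi_v(x)=\phi(Qx-v+1)$. There is $C_1=C_1(\kappa)\ge1$ such that
$$\sum_vz_v\phi_v\in\mathcal H(s,C_1q^s)\qquad(0\le s\le\kappa)\tag{8}$$
whenever the $z_v$, real or in $L^2(\mathbb P)$, have norm at most one. Indeed, an increment of the $\omega$th derivative is at most $C\min(Q^\omega,Q^{\omega+1}|x-y|)\le CQ^s|x-y|^{s-\omega}$.

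Let $c_1\le1/(2C_1)$ and $f_\theta=c_1\rho\sum\theta_v\phi_v$. Set $f_k=f_\theta$ for $k\in\mathcal K$ and $f_k=0$ otherwise. Take $N(0,\sigma^2)$ errors and
$$U_{ki}=t_k\sum_vZ_{kiv}\phi_v,\qquad t_k=\tau_kq^{-\gamma_k}/C_1,$$
with independent standard normal $Z_{kiv}$. By (7), (8) and the definition of $\mathcal K$, Assumption 1 holds.

Only samples in $\mathcal K$ depend on $\theta$. Fix a subject in such a sample, condition on its design, and put $s_v=\sum_j\phi_v(T_{kij})^2$. The vectors $(\phi_v(T_{kij}))_j$ are orthogonal. Each nonzero one is therefore an eigenvector of the covariance matrix of the subject's observations, with eigenvalue $\sigma^2+t_k^2s_v$. The divergence caused by changing $\theta_v$ is
$$\frac{c_1^2\rho^2s_v}{2(\sigma^2+t_k^2s_v)}\le Cc_1^2\rho^2\min(s_v,t_k^{-2}).$$
We have $\sum_vs_v\le m_k$, and all $s_v$ vanish for a common design with $m_k<q$. So the average of $\mathrm{KL}_v$ over the free cells is at most $Cc_1^2\rho^2\sum_{k\in\mathcal K}I_k(q)\le Cc_1^2$.

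For small $c_1$, Assouad's lemma and Jensen's inequality give $\mathfrak M\ge c\,r(q)$. Take the supremum over $q$. ∎

### 5.3. Proof of Theorem 2.3

Let $b=3^{\ell+1}$, $\nu_k=b^{2k}$ and $t=1/\nu_\ell$. Take $m_k=b\nu_k$ for $k<\ell$ and $m_\ell=\nu_\ell$. Set
$$\alpha_k=\beta_k=\tau_k=\sigma=1,\quad\gamma_k=0,\quad A_k=4,\quad n_k=t^{-2},\quad L_k=tm_{k-1}\ \ (k\ge1).$$
The $m_k$ grow by factors of at least $9$, so Assumption 3 holds for any grids.

For $q\le m_0$, the target gives $r(q)\le t^2$. For $m_{k-1}<q\le m_k$, sample $k$ gives $r(q)\le2t^2$. For $q>m_\ell$, we have $r(q)=16/q^2$. Thus $R=16t^2$ and $\log(1/R)\asymp\ell^2$.

**The first system.** Let $c_\ell=1$ and $c_k=2^{\ell-1-k}$ for $k<\ell$, so that $c_k=\sum_{l>k}c_l$ for $k<\ell$. Consider the lacunary sums
$$g_k(x)=t\sum_{l=k}^\ell c_l\cos(\pi\nu_lx).$$
The supremum norm and the Lipschitz constant of $g_0-g_k$ are at most $\pi2^\ell t\nu_{k-1}\le L_k$. Each $g_k$ is bounded by one and has Lipschitz constant at most $\pi+L_\ell\le4$. So both $(f_k)=(g_k)$ and $(f_k)=(-g_k)$ are admissible.

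Let $k<\ell$. Since $b$ is odd, every cosine with $l>k$ equals $(-1)^j$ at $x=j/\nu_{k+1}$. Hence
$$(-1)^jg_k(j/\nu_{k+1})\ge t\Big(\sum_{l>k}c_l-c_k\Big)=0,$$
and $g_k$ has a zero in every interval $[j/\nu_{k+1},(j+1)/\nu_{k+1}]$. As $\nu_{k+1}=bm_k$, it has a zero inside each of the $m_k$ equal cells of $[0,1]$. The same is true for $k=\ell$, where the zeros are the midpoints.

Choose one such zero per cell as the grid of sample $k$. The gaps are at most $2/m_k$. The two admissible configurations now generate the same data, so
$$\mathfrak M\ge\|g_0\|^2\ge t^2c_0^2/2=4^\ell R/128.$$

**The second system.** Take the grids $\{j/m_k:1\le j\le m_k\}$, which are nested. Put $\Pi_kh(x)=h(\lceil m_kx\rceil/m_k)$ for $x\in(0,1]$. With $\bar Y_k$ the average observation vector of sample $k$, use
$$\hat f=\Pi_0\bar Y_0+\sum_{k=1}^\ell(\Pi_k-\Pi_{k-1})\bar Y_k.$$
We have $|f-\Pi_\ell f|\le4t$ and $|(\Pi_k-\Pi_{k-1})\delta_k|\le L_k/m_{k-1}=t$. Each of the $\ell+1$ terms has pointwise standard deviation at most $Ct$. Hence $\|\hat f-f\|_*\le C\ell t$. ∎

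### 5.4. Proof of Corollary 2.4

By (1), $\mathfrak M\asymp R$. In the homogeneous model,
$$r(q)\asymp\min\Big\{q^{-2\alpha},\ \frac1{I_0(q)},\ q^{-2\beta}+\frac{q^{-2\gamma}}N+\frac q{m_sN}+\iota(q)\Big\}.$$
Here $\iota(q)=\infty$ if the source design is common and $q>m_s$, and $\iota(q)=0$ otherwise. In particular $r(1)\asymp1/n_t$. Since $u\wedge(v+w)\asymp u\wedge v+u\wedge w$, the four summands in the last entry can be treated separately.

For a common target design, $1/I_0(q)\lesssim1/n_t$ when $q\le m_t$, and $I_0(q)=0$ otherwise. The four suprema over $q>m_t$ are the minima of $m_t^{-2\alpha}$ with
$$m_t^{-2\beta},\qquad m_t^{-2\gamma}/N,\qquad(m_sN)^{-\frac{2\alpha}{2\alpha+1}},\qquad m_s^{-2\alpha}.$$
The last occurs only for a common source design.

For an independent target design, $1/I_0(q)$ may be replaced by $q/(m_tn_t)$ at an additive cost $O(1/n_t)$. This increasing function meets $q^{-2s}$ at height $(m_tn_t)^{-2s/(2s+1)}$. It meets $q^{-2\gamma}/N$ at height $N^{-1/(2\gamma+1)}(m_tn_t)^{-2\gamma/(2\gamma+1)}$. If the latter crossing occurs at $q<1$, both this height and the corresponding supremum are at most $1/n_t$. The remaining two summands contribute, up to constants, the minimum of $R_s$ and $(m_tn_t)^{-2\alpha/(2\alpha+1)}$. ∎

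### 5.5. Proof of Theorem 3.1

**(i)** By (2) and (3), $\|g-S_tg\|_\infty\le CLm_t^{-s}$ for $g\in\mathcal H(s,L)$ and $s\le\kappa$, and likewise for $S_s$. Also $\mathbb E\|S_t(\bar Y_t-f)\|^2\le C/n_t$. This settles the case $m_s\le m_t$.

Suppose $m_s>m_t$. Let $\bar f$ be the average of the source means, and put $h=\mathbb EH=(\mathrm{Id}-S_t)S_s\bar f$. Then $\|h\|\lesssim m_t^{-\alpha}$. Writing $f-S_s\bar f=(f-\bar f)+(\bar f-S_s\bar f)$, we also get
$$\|(\mathrm{Id}-S_t)f-h\|\lesssim m_t^{-\alpha}\wedge(m_t^{-\beta}+m_s^{-\alpha}).\tag{9}$$

Let $\xi=H-h$. By (3), $\xi(x)$ is an average of $N$ independent centered variables with bounded sub-Gaussian norms. Jensen's inequality then gives
$$\mathbb Ee^{cN\|\xi\|^2}\le\int_0^1\mathbb Ee^{cN\xi(x)^2}dx\le2.$$
Put $u^2=C_0\lambda/N$. For large $C_0$, it follows that
$$\mathbb E\big[\|\xi\|^2\mathbf 1\{\|\xi\|>u/2\}\big]\le Ce^{-\lambda}/N\le CR_0.$$

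Let $\hat H=H\mathbf 1\{\|H\|>u\}$. If $\|\xi\|\le u/2$, checking the two outcomes of the threshold shows that $\|\hat H-h\|\le\frac32(\|h\|\wedge u)$. Otherwise $\|\hat H-h\|\le u+\|\xi\|\le3\|\xi\|$. Therefore
$$\mathbb E\|\hat H-h\|^2\lesssim\Big(m_t^{-2\alpha}\wedge\frac\lambda N\Big)+R_0.$$
Combine this with (9), the target variance and $R_0\le R_{\rm ad}(\alpha,\beta)$.

**(ii)** Theorem 2.2 and Corollary 2.4 give the lower bound with $\lambda$ replaced by $1$. It remains to prove a lower bound of order $t^2=c_1(m_t^{-2\alpha}\wedge\lambda/N)$ for a small $c_1$. This is already covered if $Nt^2\le1$ or $\lambda\le\lambda_0$, where $\lambda_0=\lambda_0(\kappa,b)\ge2$ is chosen below. So assume that neither holds.

Divide $[0,1]$ into $2m_t$ equal cells. Let $g$ be the sum of the bumps $\phi_v$ over the cells whose interiors avoid the target grid. Then $0\le g\le1$ and $\|g\|\ge c$, and $g$ vanishes on that grid. By (8), we can choose $c_1\le1/(2\kappa^2)$ so that $tg\in\mathcal H(\alpha,1/\kappa)$.

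Under $\mathbb P_\theta$, $\theta\in\{0,1\}$, let the target curves equal $\theta tg$ and the source curves equal $(\theta t+Z_{ki}/\kappa)g$. The $Z_{ki}$ are independent standard normal, and the errors are Gaussian. Then $\mathbb P_0\in\mathcal P(\kappa,\kappa)$ and $\mathbb P_1\in\mathcal P(\alpha,\beta)$. The data depend on $\theta$ only through the $N$ variables $\theta t+Z_{ki}/\kappa$, so
$$\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2\le e^{\kappa^2Nt^2}\le e^{\lambda/2}.$$

Let $E=\{\|\hat f\|>t\|g\|/2\}$. By Markov's inequality,
$$\mathbb P_0(E)\le CbR_0/t^2\le CbNR_0\le2Cb\,e^{-\lambda}.$$
By the Cauchy–Schwarz inequality, $\mathbb P_1(E)^2\le2Cb\,e^{-\lambda/2}$, which is at most $1/4$ for large $\lambda_0$. The risk under $\mathbb P_1$ is therefore at least $t^2\|g\|^2/8$. ∎

### 5.6. Proof of Theorem 3.2

The lower bounds on the radii give $r(q)\ge\kappa^{-2}q^{-2\kappa}\wedge I_0(q)^{-1}$. Taking $q=1$ and $q=(m_0n_0)^{1/(2\kappa+1)}$ yields
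$$R\gtrsim\frac1{n_0}+(m_0n_0)^{-\frac{2\kappa}{2\kappa+1}}.\tag{10}$$

Setting subjects aside multiplies $R$ by a factor between one and two. Let $F^*$ be the relay with at most $G$ stages from Section 5.1, built on the remaining data. Then $\mathbb E\|F^*-f\|^2\le e^{CG}R$. By (5) and (10), its numbers $q_l$ and $z_k$ are at most $\bar q$ when $C_0$ is large, and $z_k$ is constant within each stage. So $F^*$ is a candidate. The number $M$ of candidates is at most $\{CG\log^2(2m_0n_0)\}^G$.

Condition on the data used to build the candidates. Let $\mu$ be the target design distribution, $\|\cdot\|_\mu$ the norm of $L^2(\mu)$, and $\bar X$ the average of the curves set aside. Put $P=m_0\lfloor n_0/2\rfloor$. The difference between the mean squared residuals of a candidate $F$ and of $F^*$ is
$$\frac1P\sum(F^*-F)(T)\,\{2Y-F(T)-F^*(T)\}=\|\bar X-F\|_\mu^2-\|\bar X-F^*\|_\mu^2+D_F,$$
which defines $D_F$.

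Given the curves set aside, the summands are independent and $D_F$ is centered. The candidates are bounded and $\mathbb E(Y^2\mid T)\le C$, so $\mathbb ED_F^2\le C\|F-F^*\|_\mu^2/P$. Put $W^2=\sum_FD_F^2/\|F-F^*\|_\mu^2$, with $0/0=0$. Then $\mathbb EW^2\le CM/P$.

The selected relay satisfies
$$\|\bar X-\hat f\|_\mu^2-\|\bar X-F^*\|_\mu^2\le W\|\hat f-F^*\|_\mu\le W\big(\|\bar X-\hat f\|_\mu+\|\bar X-F^*\|_\mu\big).$$
Thus $\|\bar X-\hat f\|_\mu\le\|\bar X-F^*\|_\mu+W$, and
$$\|\hat f-f\|_\mu\le\|F^*-f\|_\mu+2\|\bar X-f\|_\mu+W.$$
The norms $\|\cdot\|_\mu$ and $\|\cdot\|$ are equivalent, so
$$\mathbb E\|\hat f-f\|^2\lesssim e^{CG}R+\frac1{n_0}+\frac M{m_0n_0}.$$
Since $M$ is polylogarithmic in $m_0n_0$ for fixed $G$, (10) bounds the right side by $C(\kappa,G)R$. ∎

## References

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–2535.

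Cai, T. T., Chakraborty, A. and Vuursteen, L. (2025). Optimal federated learning for functional mean estimation under heterogeneous privacy constraints. arXiv:2412.18992.

Cai, T. T., Kim, D. and Pu, H. (2024). Transfer learning for functional mean estimation: phase transition and adaptive algorithms. *Ann. Statist.* **52**, 654–678. Our comparisons refer to arXiv:2401.12331.

Cai, T. T. and Pu, H. (2024). Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* **39**, 2330–2355.

Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

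Lin, H. and Reimherr, M. (2024). Smoothness adaptive hypothesis transfer learning. *Proc. ICML*, PMLR **235**, 30286–30316.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, F. and Yu, Y. (2025). Transfer learning for piecewise-constant mean estimation: optimality, $\ell_1$ and $\ell_0$ penalization. *Biometrika*. arXiv:2310.05646.

Wilk, K. and Holzmann, H. (2026). Beyond average warming: two-sample inference for dense-sparse functional data reveals changes in intraday temperature patterns. arXiv:2605.27335.
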